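# THE MAXIMAL DEVIATION OF REGRESSION SPLINES WITH IRREGULAR KNOTS AND ASYMPTOTICALLY EXACT CONFIDENCE BANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the pointwise asymptotic normality of regression splines to a joint limit law with the maximal standardized deviation, which has a Gumbel limit with an explicit centering. The order is any $m\ge2$, and the mesh ratio is unrestricted. We assume that the normalized design matrix and the error covariance are well conditioned, and that the errors are either normal or independent and subject to moment and leverage conditions. With undersmoothing, this gives an asymptotically exact confidence band in closed form. For normal errors, regular designs and bounded mesh ratio, we determine exactly how much undersmoothing is needed.

*Key words and phrases.* Regression splines, asymptotic normality, maximal deviation, total positivity, tube formula, confidence band.

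## 1. Introduction

Suppose that we observe

$$y_j=f(x_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$

where the errors have mean zero and $x_j\in[0,1]$. If the design is random, we condition on it. Fix $m\ge2$ and knots $\underline t=\{0=t_0<t_1<\dots<t_{k_0+1}=1\}$. Let $S(m,\underline t)$ be the space of $C^{m-2}$ functions that are polynomials of degree less than $m$ between consecutive knots. Its dimension is $k=k_0+m$, and the regression spline $\hat f$ is the least squares fit from this space. Put $\sigma_n^2(x)=\operatorname{Var}\hat f(x)$ and

$$Z_n(x)=\frac{\hat f(x)-E\hat f(x)}{\sigma_n(x)},\qquad M_n=\sup_x|Z_n(x)|,\qquad \beta_n(x)=\frac{E\hat f(x)-f(x)}{\sigma_n(x)}.$$

Zhou, Shen and Wolfe (1998) proved that $Z_n(x)$ is asymptotically normal when the mesh ratio is bounded and neighboring spacings are asymptotically equal. For normal errors they also proposed a band based on the tube inequality, a one-sided bound for the distribution of $M_n$. Huang (2003) obtained pointwise normality under weaker conditions. Belloni, Chernozhukov, Chetverikov and Kato (2015) approximated the whole process by a Gaussian process. Cattaneo, Farrell and Feng (2020) did so for quasi-uniform partitions, under growth conditions that in one dimension are minimal up to logarithms; see Cattaneo, Feng and Shigida (2024) for M-estimators. These three papers include multivariate problems, which we do not treat, but they leave the law of the Gaussian maximum to simulation.

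Explicit limit laws are known in special cases. Wang and Yang (2009) gave an asymptotically exact band for constant splines and a conservative one for linear splines. Neumeyer, Rabe and Trabs (2025) treated multivariate histograms. Giné and Nickl (2010) found Gumbel limits for spline wavelet density estimators of order at most four, with equally spaced knots. Tube approximations were applied to smoothers by Sun and Loader (1994) and Krivobokova, Kneib and Claeskens (2010). We know of no earlier limit law for $M_n$ that covers splines of general order or irregular knots.

Our main result is that, uniformly in $x$, $z$ and $c>0$,

$$P\{Z_n(x)\le z,\ M_n\le c\}-\Phi(z)\exp\Big(-\frac{|\gamma|}{\pi}e^{-c^2/2}\Big)\longrightarrow0\qquad(k\to\infty),\tag{2}$$

where $|\gamma|$ is the curve length in the tube inequality. Letting $c\to\infty$ recovers pointwise normality. We assume that the error covariance and the normalized design matrix are well conditioned, and we impose no mesh ratio condition. For normal errors, which may be dependent, we bound the error in (2). Independent nonnormal errors need more than the finite variance that suffices at one point. We give two sufficient conditions and show that neither can be relaxed in general.

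Under undersmoothing, (2) gives an asymptotically exact band in closed form. It also shows that the tube band of nominal level $1-\alpha$ has limiting coverage $e^{-\alpha}$. In the setting of Zhou, Shen and Wolfe, with $f$ not a polynomial of degree less than $m$, this limit holds if and only if $n\log k=o(k^{2m+1})$. When $k\asymp n^{1/(2m+1)}$, which their Theorem 4.2 permits, the coverage tends to zero.

The main new ingredient is geometric. Total positivity of the B-splines prevents the curve that represents $Z_n$ from approaching itself, with constants that do not depend on the knots. We combine this with a first passage formula of the type due to Durbin (1985) and Rychlik (1987), and with a maximal inequality for the curvature.

Section 2 gives the conditions and bounds the bias and variance. Section 3 states the limit law, and Section 4 applies it to confidence bands. Section 5 contains examples on sharpness. The proofs of the theorems are in Section 6.

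## 2. Bias and variance

Call $I_l=[t_{l-1},t_l]$ a *cell*. Let $N_1,\dots,N_k$ be the B-splines, normalized by $\sum N_i=1$, so that $N_l,\dots,N_{l+m-1}$ are the ones active on $I_l$. Let $S_i$ be the support of $N_i$, let $\nu_i$ be the number of design points in $S_i$, and put

$$n_i=\sum_jN_i^2(x_j),\qquad h=\max_l|I_l|,\qquad \underline h=\min_i|S_i|.$$

For a function $g$, write $\mathbf g=(g(x_1),\dots,g(x_n))$. Let $V=\{\mathbf s:s\in S(m,\underline t)\}$. The leverages $H_j$ are the diagonal entries of the orthogonal projection onto $V$, and $H=\max_jH_j$. The Euclidean norm is $\|\cdot\|$.

Let $\mathcal X$ be the set of $x$ for which $\mathbf s$ determines $s(x)$. For $x\in\mathcal X$ there is a unique $w(x)\in V$ with $s(x)=\langle w(x),\mathbf s\rangle$ for all splines $s$. Then $\hat f(x)=\langle w(x),y\rangle$ and $H_j=\|w(x_j)\|^2$.

If the design matrix has full rank, then $\mathcal X=[0,1]$. We allow deficient rank because it occurs in random designs when $k$ is close to $n$. A cell either lies in $\mathcal X$, in which case $w$ is a polynomial of degree less than $m$ on it, or meets $\mathcal X$ in fewer than $m$ points. Suprema are taken over $\mathcal X$, and a confidence band is the whole line elsewhere.

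We use two conditions, with a constant $K\ge1$. The first is that $\Gamma=\operatorname{Cov}(\varepsilon)$ satisfies

$$K^{-1}I\le\Gamma\le KI.\tag{3}$$

The second is that there is a set $\mathcal G$, containing all but $b$ of the indices $1,\dots,k$, such that $n_i>0$ on $\mathcal G$ and

$$\sum_{i\in\mathcal G}n_ia_i^2\le K\|\mathbf s\|^2\qquad\text{for every } s=\sum_{i=1}^ka_iN_i.\tag{4}$$

For $b=0$, this says that the Gram matrix, scaled to have unit diagonal, has no eigenvalue below $1/K$. It can be checked from the design.

The next two theorems are preparatory and use standard spline estimates. Throughout, $Q$ is a distribution on $[0,1]$ whose density $q$ is bounded away from zero and infinity, and $Q_n$ is the empirical distribution function of the design. Unless stated otherwise, the positive constants $C$ and $\delta$ depend only on $m$, $K$ and, where it appears, $q$.

**THEOREM 2.1 (Variance and the design condition).**

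(a) *If the design is fixed and $\sup|Q_n-Q|=o(\underline h)$, then for large $n$ condition (4) holds with $b=0$ and with $K$ depending only on $m$ and $q$. Moreover,*

$$n_i\asymp\nu_i\asymp n|S_i|\quad\text{uniformly in }i,\qquad H\le\sup_x\|w(x)\|^2\le C/(n\underline h).\tag{5}$$

(b) *Suppose the design is sampled independently from $Q$ and the knots are nonrandom. Put $s_n=C\sum_i\exp(-n|S_i|/C)$. Then (4) holds with such a $K$ and with $Eb\le s_n$. With probability at least $1-s_n$, both $b=0$ and (5) hold.*

**THEOREM 2.2 (Standardized bias).** *If (3) holds and $f\in C^m[0,1]$, then*

$$\sup_x|\beta_n(x)|\le C\sqrt n\,h^m\|f^{(m)}\|_\infty .$$

*If also (4) holds with $b=0$, then $n$ may be replaced by $\max_i\nu_i$.*

REMARK 1. In a random design, $b=o_p(k)$ as soon as $n|S_i|\to\infty$ for all but $o(k)$ indices. With bounded mesh ratio this requires only $k=o(n)$, whereas Zhou, Shen and Wolfe assume $k=o(n^{1/2})$.

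## 3. Asymptotic normality and the maximal deviation

Define the unit vector $\gamma(x)=\Gamma^{1/2}w(x)/\sigma_n(x)$. Let $|\gamma|=\int\|\gamma'(x)\|\,dx$, the integral being over the cells contained in $\mathcal X$. For full rank and $\Gamma=\sigma^2I$, this is the length (11) of Zhou, Shen and Wolfe, and it does not depend on $\sigma$. Put

$$\Psi_n(c)=\exp\Big(-\frac{|\gamma|}{\pi}e^{-c^2/2}\Big),\qquad 
\Delta_n=\sup_{x\in\mathcal X,\,z\in\mathbb R,\,c>0}\big|P\{Z_n(x)\le z,\ M_n\le c\}-\Phi(z)\Psi_n(c)\big|.$$

**THEOREM 3.1 (Joint law: normal errors).** *Suppose that the errors are jointly normal and that (3) and (4) hold. Then, for every knot sequence, $k/C-Cb\le|\gamma|\le\pi(m-1)k$ and*

$$\Delta_n\le C\big\{(\log k)^{-1/2}+(b/k)^{1/2}\big\}.\tag{6}$$

*If in addition $m\ge3$, $b=0$, and all ratios $|I_l|/|I_{l+1}|$ and $n_i/n_{i+1}$ lie in $[K^{-1},K]$, then $\Delta_n\le Ck^{-\delta}$.*

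**THEOREM 3.2 (Joint law: independent errors).** *Suppose that the errors are independent, that $k\to\infty$, and that (3) and (4) hold with a fixed $K$ and $b=0$. Then $\Delta_n\to0$ under either of the following conditions:*

(a) *$E\exp(|\varepsilon_j|/K)\le K$ for all $j$, and $H\log^3k\to0$;*

(b) *for some $p>2$, the variables $|\varepsilon_j|^p$ are uniformly integrable over $j$ and $n$, and $kH^{p/2-1}=O\{(\log k)^{p/2}\}$.*

REMARK 2. When $\Delta_n\to0$ and $|\gamma|\to\infty$, the pair $\big(Z_n(x),\ M_n^2/2-\log(|\gamma|/\pi)\big)$ converges in law to independent standard normal and standard Gumbel variables. For stationary Gaussian processes, polynomial accuracy of an approximation of the form $\Psi_n$ was proved by Kratz and Rootzén (1997).

REMARK 3. Under (5) and a bounded mesh ratio, $H\asymp k/n$. The growth conditions in Theorem 3.2 then become $k\log^3k=o(n)$ and $k=O(n^{1-2/p}\log k)$.

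REMARK 4. Both theorems apply conditionally to knots chosen from the design or from an independent sample. They do not cover knots chosen from the responses used in the fit.

## 4. Confidence regions

Let $\zeta$ be a standard normal vector and $g$ a continuous, piecewise smooth curve of length $\ell$ on the unit sphere. The tube inequality [Naiman (1986), Johansen and Johnstone (1990)] states that

$$P\{\sup|\langle g,\zeta\rangle|>c\}\le\frac{\ell}{\pi}e^{-c^2/2}+2\{1-\Phi(c)\}.\tag{7}$$

Zhou, Shen and Wolfe use the value $c(\alpha)$ at which the right side, with $\ell=|\gamma|$, equals $\alpha\in(0,1)$. Our limit law suggests instead

$$c_\alpha=\Big\{2\log\frac{|\gamma|}{-\pi\log(1-\alpha)}\Big\}^{1/2}.$$

**THEOREM 4.1 (Confidence band).** *Assume the conditions of Theorem 3.2, or those of (6) with $K$ fixed, $k\to\infty$ and $b=o(k)$. Suppose that $\sqrt{\log k}\,\sup|\beta_n|\to0$. Then*

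$$P\{|\hat f(x)-f(x)|\le c_\alpha\sigma_n(x)\text{ for all }x\in\mathcal X\}=1-\alpha+O\big(\Delta_n+\sqrt{\log k}\,\sup|\beta_n|\big)\to1-\alpha .$$

*With $c(\alpha)$ in place of $c_\alpha$, the coverage tends to $e^{-\alpha}$.*

REMARK 5. If $b=0$, (5) holds and $f\in C^m[0,1]$, the bias condition follows from $nh^{2m+1}\log k\to0$. If $\Gamma=\sigma^2I$, the limits are unchanged when $\sigma$ is replaced by an estimator with relative error $o_p(1/\log k)$, since this moves the critical value by $o_p\{(\log k)^{-1/2}\}$.

The logarithm in the undersmoothing condition is necessary.

**THEOREM 4.2 (Undersmoothing threshold).** *Let the errors be i.i.d. $N(0,\sigma^2)$, let $h/\min_l|I_l|$ be bounded, and let $k\to\infty$ with $k=o(n)$. Suppose that the design is fixed with $\sup|Q_n-Q|=o(1/k)$, or is sampled independently from $Q$ with nonrandom knots. Let $f\in C^m[0,1]$ with $f^{(m)}\not\equiv0$, and put $\rho_n=nk^{-2m-1}\log k$. Then the unconditional coverage $p_n$ of the band $\hat f\pm c(\alpha)\sigma_n$ satisfies*

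$$p_n\to e^{-\alpha}\iff\rho_n\to0,\qquad\qquad p_n\to0\iff\rho_n\to\infty .$$

*If $\rho_n$ is bounded, the coverage given the design is*

$$\exp\Big[-\frac{\alpha}{|\gamma|}\int\cosh\{c(\alpha)\beta_n(x)\}\,\|\gamma'(x)\|\,dx\Big]+o_p(1).\tag{8}$$

REMARK 6. Theorem 4.2 of Zhou, Shen and Wolfe asserts coverage of at least $1-\alpha$ for large $n$ whenever $k_0\ge Cn^{1/(2m+1)}$. At the lower end of this range $\rho_n\asymp\log n$, so the assertion fails there. Their argument shows that $\sup|\beta_n|$ is negligible relative to $c(\alpha)$. The relevant scale is $1/c(\alpha)$, the size of the fluctuations of $M_n$.

## 5. Examples

In Examples 1–3, $m=2$ and $c$ is chosen so that $\Psi_n(c)=e^{-1}$.

EXAMPLE 1 (*The term $(\log k)^{-1/2}$ in (6) is sharp*). Take one observation at each knot, with independent standard normal errors $X_l$. On each cell $\gamma$ is a quarter circle, so $(k-1)e^{-c^2/2}=2$. Let $E_l=\{\max_{I_l}|Z_n|>c\}$ and $a_c=2\{1-\Phi(c)\}$. By (7), $P(E_l)\le e^{-c^2/2}/2+a_c$.

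Both $E_l$ and $E_{l+1}$ occur if $X_l>0$ and $X_l^2+Y^2>c^2$, where $Y=\min(X_{l-1}^+,X_{l+1}^+)$. Symmetry and Fatou's lemma give

$$\liminf P(E_l\cap E_{l+1})/a_c\ge Ee^{Y^2/2}=\tfrac34+\tfrac1\pi .$$

Since $P(\bigcup E_l)\le\sum P(E_l)-\sum P(E_l\cap E_{l+1})$, a union of 20 consecutive events has probability at most $10e^{-c^2/2}-a_c/4$ for large $k$. Symmetric convex events are positively correlated under a centered normal law [Royen (2014)]. Hence

$$P(M_n\le c)\ge\exp\{-1+ka_c/80+O(1/k)\},$$

and $ka_c\asymp(\log k)^{-1/2}$.

EXAMPLE 2 (*Full rank cannot replace (4)*). Take one observation at $0$ and one at the midpoint of each cell, with independent standard normal errors $\varepsilon_0,\varepsilon_1,\dots$. The stochastic error at $t_l$ satisfies $X_l=2\varepsilon_l-X_{l-1}$. The law of the iterated logarithm gives $\max_l|Z_n(t_l)|=O_p(\sqrt{\log\log k})$.

On $I_l$ we have $Z_n^2\le Z_n^2(t_{l-1})+\varepsilon_l^2$, where the two variables are independent. In polar coordinates,

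$$P\{Z_n^2(t_{l-1})+\varepsilon_l^2>c^2,\ |Z_n(t_{l-1})|\le\sqrt c\}\le Cc^{-1/2}e^{-c^2/2}.$$

Each cell contributes between $\pi/2$ and $\pi$ to $|\gamma|$, so $ke^{-c^2/2}\asymp1$. Therefore $P(M_n\le c)\to1$.

EXAMPLE 3 (*In Theorem 3.2(a), boundedness of $H\log^3k$ is not enough*). Take $r=\lceil c^6/100\rceil$ observations at each knot, with independent centered standard exponential errors. Then $c$ is as in Example 1, and $H\log^3k=r^{-1}\log^3k$ is bounded.

The variables $X_l=Z_n(t_l)$ are independent. By Stirling's formula, their density is $\{1+o(1)\}\phi(u)\exp\{u^3/(3\sqrt r)\}$ uniformly on $[0,2c]$, where $\phi=\Phi'$. For $u,v\ge0$ we have $u^3+v^3\ge(u^2+v^2)^{3/2}/\sqrt2$. Thus

$$P(X_{l-1}>0,\ X_l>0,\ X_{l-1}^2+X_l^2>c^2)\ge\{\tfrac14+o(1)\}e^{10/\sqrt{18}}e^{-c^2/2}.$$

Using disjoint pairs, we get $\limsup P(M_n\le c)\le\exp(-e^{10/\sqrt{18}}/4)<e^{-1}$.

EXAMPLE 4 (*The growth condition in Theorem 3.2(b) is sharp for every $m$*). Suppose that $k\to\infty$, $b=0$, $H=O(k/n)$ and $kH^{p/2-1}/(\log k)^{p/2}\to\infty$. Since $\sum H_j=k$, a fixed positive fraction of the design points have $H_j\ge k/(2n)$.

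Put $a_n=4(n\log k/k)^{1/2}$, so that $na_n^{-p}\to\infty$. Choose a subsequence $n(r)$ with $\sum_r r\,a_{n(r)}^p/n(r)<1$. Let the errors be i.i.d. and symmetric, with mass $r/n(r)$ on $\{\pm a_{n(r)}\}$ and the remaining mass on two points chosen to make the variance one. Then $E|\varepsilon_j|^p<\infty$.

Along the subsequence, with probability tending to one, some $j$ with $H_j\ge k/(2n)$ has $|\varepsilon_j|\ge a_n$. Given the first such $j$, the other errors are independent and symmetric with variance at most one. Hence $Z_n(x_j)=\sqrt{H_j}\,\varepsilon_j+O_p(1)$, and $P(M_n\le2\sqrt{\log k})\to0$. However, $\Psi_n(2\sqrt{\log k})\to1$.

## 6. Proofs of theorems

Write $L=\sqrt{\log k}$, and $\xi_i=n_i^{-1/2}\mathbf N_i$ when $n_i>0$.

PROOF OF THEOREM 2.1. Let $J_i$ be a longest cell in $S_i$, so that $|S_i|\le m|J_i|$. Divide $J_i$ into $2m-1$ equal open intervals. Call $i$ *regular* if each of them contains at least $(\inf q)n|S_i|/(4m^2)$ design points and $\nu_i\le2(\sup q)n|S_i|$. In case (a), every index is regular for large $n$. In case (b), Chernoff's bound shows that $i$ fails to be regular with probability at most $C\exp(-n|S_i|/C)$.

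Let $s=\sum a_iN_i$. The formula of de Boor and Fix (1973) gives $|a_i|\le C\sum_{r<m}|S_i|^r|s^{(r)}(x)|$ for $x$ interior to $J_i$. By Markov's inequality for polynomials, $|a_i|\le C\max_{J_i}|s|$.

For regular $i$, choose in each of the $m$ odd-numbered intervals a design point at which $|s|$ is smallest. Lagrange interpolation at these separated points yields

$$n|S_i|a_i^2\le C\sum_{x_j\in\operatorname{int}J_i}s^2(x_j).\tag{9}$$

A cell serves as $J_i$ for at most $m$ indices, and $n_i\le\nu_i$. Summing (9) proves (4), with $\mathcal G$ the set of regular indices. Taking $s=N_i$ in (9) gives $n_i\ge n|S_i|/C$. If all indices are regular, then $s^2(x)\le\max a_i^2\le C\|\mathbf s\|^2/(n\underline h)$, which completes (5). □

**LEMMA 6.1.** *Under (3) and (4), there are vectors $\psi_i\in V$, $i\in\mathcal G$, whose Gram matrix has its eigenvalues in $[1/m,K]$, with the following property. Every cell whose active indices belong to $\mathcal G$ lies in $\mathcal X$, and on it $w=\sum n_i^{-1/2}N_i\psi_i$. If $b=0$, there is $\vartheta<1$, depending only on $m$ and $K$, such that*

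$$|\langle w(x),a\rangle|\le C\sigma_n(x)\sum_i\vartheta^{|i-l|}|\langle\xi_i,a\rangle|,\qquad x\in I_l,\ a\in\mathbb R^n.\tag{10}$$

PROOF. By (4), $\mathbf s\mapsto\sqrt{n_i}\,a_i$ is a well-defined functional on $V$ for $i\in\mathcal G$. Let $\psi_i$ represent it. The formula for $w$ follows, and (4) gives $\|\sum d_i\psi_i\|^2\le K\|d\|^2$. At most $m$ of the unit vectors $\xi_i$ are nonzero in any coordinate, so

$$\|d\|^2=\Big\langle\sum d_i\psi_i,\sum d_i\xi_i\Big\rangle\le\sqrt m\,\|d\|\,\Big\|\sum d_i\psi_i\Big\|.$$

This gives the lower bound on the eigenvalues.

If $b=0$, the Gram matrix $G$ of the $\xi_i$ is banded with eigenvalues in $[1/K,m]$. Therefore $|(G^{-1})_{ii'}|\le C\vartheta^{|i-i'|}$ [Demko (1977)]. Since $\psi_i=\sum_{i'}(G^{-1})_{ii'}\xi_{i'}$ and $\sigma_n^2(x)\ge(mK)^{-1}\sum N_i^2(x)/n_i$, we obtain (10). □

PROOF OF THEOREM 2.2. For any knots there is a spline $s$ such that $g=f-s$ satisfies $\|g\|_\infty\le Ch^m\|f^{(m)}\|_\infty$ [de Boor (1978), Chapter XII]. The bias equals $\langle w(x),\mathbf g\rangle-g(x)$. The first claim follows from the Cauchy–Schwarz inequality and $1=\langle w(x),\mathbf 1\rangle\le\sqrt n\|w(x)\|$.

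For the second claim, use (10) and $|\langle\xi_i,\mathbf g\rangle|\le\sqrt{\nu_i}\|g\|_\infty$. Some $N_i(x)$ is at least $1/m$, so also

$$\sigma_n^2(x)\ge1/(C\max_i\nu_i).\tag{11}$$

This bounds the term $g(x)/\sigma_n(x)$. □

The proof of Theorem 3.1 rests on three lemmas. In them, $\zeta$ is a standard normal vector.

**LEMMA 6.2.** *Let $U$ be a nonvanishing vector polynomial of degree at most $d$ on a compact interval. Then $U/\|U\|$ has length at most $\pi d$, and*

$$P\{\sup|\langle U,\zeta\rangle|/\|U\|>c\}\le(d+1)e^{-c^2/2},\qquad c>0.$$

PROOF. By Crofton's formula, the length is $\pi$ times the expected number of zeros of $\langle U,\zeta\rangle$ [see Edelman and Kostlan (1995)]. There are at most $d$ zeros almost surely. Now use (7) and $2\{1-\Phi(c)\}\le e^{-c^2/2}$. □

Let $T$ be a linear map from $\mathbb R^k$ to a Euclidean space with $A^{-1}\|a\|\le\|Ta\|\le A\|a\|$. Let $\omega_1,\dots,\omega_k$ be arbitrary positive weights. We call

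$$\gamma(x)=U(x)/\|U(x)\|,\qquad U(x)=T\big(\omega_1N_1(x),\dots,\omega_kN_k(x)\big),$$

a *spline curve*. It is *graded* if all ratios $|I_l|/|I_{l+1}|$ and $\omega_i/\omega_{i+1}$ lie in $[A^{-1},A]$. In the next two lemmas, $\gamma$ is any spline curve, and constants depend only on $m$ and $A$.

The active B-splines on a cell form a basis of the polynomials of degree less than $m$. Hence $U$ and $U'$ are linearly independent there, and $\gamma$ has positive speed. We may therefore parametrize $\gamma$ by arc length $u\in[0,\ell]$ and regard the cells as subintervals of $[0,\ell]$. A dot denotes $d/du$, and $r(v,u)=\langle\gamma(v),\gamma(u)\rangle$.

**LEMMA 6.3.** *Every spline curve has the following properties.*

(i) *We have $k/C\le\ell\le\pi(m-1)k$. An arc of length at most $2$ meets at most $C$ cells, and the total variation of $\dot\gamma$ on it, jumps included, is at most $C$.*

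(ii) *For a constant $c_1\in(0,1]$, we have $1+r(v,u)\ge c_1$ and $1-r(v,u)\ge c_1\min\{(u-v)^2,1\}$.*

(iii) *For every unit vector $e$, we have $\sum_l\max_{I_l}\langle\gamma,e\rangle^2\le C$.*

(iv) *If the curve is graded, then $\|d\gamma/dx\|\ge1/(C|I_l|)$ on $I_l$. If also $m\ge3$, then $\dot\gamma$ has Lipschitz constant at most $C$.*

PROOF. Define a probability vector and its mean by

$$p_i(x)=\frac{\omega_iN_i(x)}{\sum_{i'}\omega_{i'}N_{i'}(x)},\qquad \tau(x)=\sum_i i\,p_i(x).$$

Then $\tau$ is continuous, $\tau(0)=1$, $\tau(1)=k$, and $l\le\tau\le l+m-1$ on $I_l$.

Let $x<x'$. Total positivity of the B-splines [de Boor (1976)] gives $p_i(x)p_{i'}(x')\ge p_i(x')p_{i'}(x)$ for $i<i'$. Summing over $i\le j<i'$ shows that each tail sum $\sum_{i>j}p_i$ is nondecreasing. The increments of these tail sums add up to $d=\tau(x')-\tau(x)$, so $\|p(x)-p(x')\|_1\le2d$.

If $p(x)$ and $p(x')$ have disjoint supports, their $\ell_1$ distance is $2$. Otherwise both are supported within $m-1$ places of a common index $i_0$, and

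$$d=\sum_i(i-i_0)\{p_i(x')-p_i(x)\}\le(m-1)\|p(x)-p(x')\|_1.$$

Thus $\|p(x)-p(x')\|_1\asymp\min(d,1)$.

Now $\gamma(x)=T\{a_xp(x)\}$ with a scalar $a_x\asymp1$. The $\ell_1$ and Euclidean norms are equivalent on vectors with at most $2m$ nonzero entries, and normalization in either norm is Lipschitz away from the origin. It follows that

$$\|\gamma(x)-\gamma(x')\|\asymp\min\{\tau(x')-\tau(x),1\}.\tag{12}$$

By subdivision, the arc length from $x$ to $x'$ is comparable to $\tau(x')-\tau(x)$. With Lemma 6.2, this proves the statements in (i) about $\ell$ and the number of cells.

On a cell, $\dot\gamma$ is the normalization of the nonvanishing polynomial $\|U\|^2U'-\langle U,U'\rangle U$. By Lemma 6.2, its variation there is at most $\pi(3m-4)$. Each jump has size at most $2$, so (i) is proved.

Since $p$ has nonnegative entries, $\|\gamma(x)+\gamma(x')\|\ge A^{-1}\|a_xp(x)\|\ge A^{-2}$. Together with (12), this gives (ii). On $I_l$ we have $\langle\gamma,e\rangle^2\le C\sum_{i=l}^{l+m-1}(T^{\top}e)_i^2$, which gives (iii).

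For (iv), recall that $\sum t_i^*N_i(x)=x$, where the knot average $t_i^*$ lies in $S_i$. Fix $x\in I_l$. Consider the vector with entries $(t_i^*-x)/\omega_i$ at the active indices and zero elsewhere. It is orthogonal to $(\omega_iN_i(x))_i$, has inner product one with $(\omega_iN_i'(x))_i$, and has norm at most $C|I_l|/\omega_l$. Hence $U'(x)$ is at distance at least $\omega_l/(C|I_l|)$ from the line spanned by $U(x)$. Since $\|U\|\asymp\omega_l$ on $I_l$, the bound on the speed follows.

Markov's inequality gives $\|d^2\gamma/dx^2\|\le C|I_l|^{-2}$, so $\|\ddot\gamma\|\le C$ on each cell. If $m\ge3$, then $U$ is $C^1$ and $\dot\gamma$ has no jumps. □

**LEMMA 6.4.** *Let $\gamma$ be a spline curve. Let $\beta$ be a function on $[0,\ell]$ whose supremum norm and Lipschitz constant are at most $\eta$, where $\eta\le A/L$. Put*

$$Y(u)=\langle\gamma(u),\zeta\rangle+\beta(u),\qquad\Lambda(c)=\frac{e^{-c^2/2}}{\pi}\int_0^\ell\cosh\{c\beta(u)\}\,du .$$

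*Then, for all unit vectors $e$, all $z$ and all $c>0$,*

$$\big|P\{\langle e,\zeta\rangle\le z,\ \max|Y|\le c\}-\Phi(z)e^{-\Lambda(c)}\big|\le C/L .$$

*If $\beta=0$, $m\ge3$ and the curve is graded, the bound can be replaced by $Ck^{-\delta}$.*

PROOF. We may assume that $k$ is large, so that $\eta\le1$. If $\beta=0$, we take $\eta=0$. Call a quantity *small* if it is at most $Ck^{-\delta}$ in absolute value. Multiplication by a fixed power of $L$ preserves smallness.

Define $c_0$ by $ke^{-c_0^2/2}=L^4$. The function $\Lambda$ is nonincreasing, and $e^{-\Lambda(c_0)}$ and $\Lambda(2L)$ are small. By monotonicity, it suffices to treat $c_0\le c\le2L$. In this range,

$$L\le c\le2L,\qquad ke^{-c^2/2}\le L^4,\qquad c\eta\le2A .$$

Put $F(u)=P(|Y|\le c\text{ on }[0,u])$ and $\theta=c_1^2/64$.

*Step 1: Removing one or two directions.* Fix $u$ and an orthogonal projection $\Pi$ of rank one or two. Call a cell *near* if $\|\Pi\gamma\|>k^{-\theta}$ somewhere on it, and *far* otherwise. By Lemma 6.3(iii), there are at most $Ck^{2\theta}$ near cells. Let $\mathcal F$ be the part of $[0,u]$ covered by far cells, and set

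$$Y_0(v)=\langle\gamma(v),\zeta-\Pi\zeta\rangle+\beta(v),\qquad M_0=\max_{\mathcal F}|Y_0|,\qquad d=4Lk^{-\theta}.$$

An empty maximum is zero. The variable $M_0$ is independent of $\Pi\zeta$. We claim that

$$P(|M_0-c|\le d)\text{ is small.}\tag{13}$$

On one far cell, $Y_0(v)-\beta(v)=\langle g(v),\zeta_1\rangle$, where $\|g\|\le1$ and $\zeta_1$ is standard normal in $\mathbb R^m$. Condition on the direction of $\zeta_1$. The maximum of $|Y_0|$ over the part of this cell in $[0,u]$ is then a convex function $\psi(R)\le R+\eta$ of $R=\|\zeta_1\|$.

Suppose the set $\{R:|\psi(R)-c|\le d\}$ is nonempty, and let $R_0$ be its least element. Then $R_0\ge c-d-\eta\ge1$. By convexity, the slope of $\psi$ beyond $R_0$ is at least $(c-d-\eta)/R_0$. The set therefore lies in $[R_0,R_0(1+2d)]$. Its probability under the $\chi_m$ law is at most $CdR_0^me^{-R_0^2/2}\le CdL^me^{-c^2/2}$. Summing over the cells proves (13).

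We have $P(\|\Pi\zeta\|>L)\le k^{-1/2}$, and outside this event $|Y-Y_0|\le d$ on $\mathcal F$. By Lemma 6.2, the probability that $|Y|$ exceeds $c$ on a near cell is at most $Ck^{2\theta}e^{-c^2/2}$, which is small. Consequently,

$$P\big(\{|Y|\le c\text{ on }[0,u]\}\,\triangle\,\{M_0\le c\}\big)\text{ is small.}\tag{14}$$

Apply (14) with $u=\ell$ and $\Pi$ the projection onto $e$. It shows that the probability in the lemma differs from $\Phi(z)F(\ell)$ by a small quantity. It remains to evaluate $F(\ell)$.

*Step 2: The first passage density.* Fix $u$, and put $\zeta^\perp=\zeta-\langle\gamma(u),\zeta\rangle\gamma(u)$ and $W(v)=\langle\gamma(v),\zeta^\perp\rangle$. The difference $F(u)-F(u+t)$ is the probability that $|Y|\le c$ holds throughout $[0,u]$ but not throughout $[u,u+t]$.

On this event, $Y$ has Lipschitz constant at most $R_1=c+2+\|\zeta^\perp\|$, so $c-tR_1\le|Y(u)|\le c$. Since $Y(u)$ has a bounded density and is independent of $\zeta^\perp$, the function $F$ is Lipschitz.

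Now let $u$ be an interior point of a cell at which $F$ and $\beta$ are differentiable. The process conditioned on $Y(u)=c$, and its slope at $u$, are

$$Y^+(v)=\{c-\beta(u)\}r(v,u)+W(v)+\beta(v),\qquad D=\langle\dot\gamma(u),\zeta\rangle+\dot\beta(u).$$

Consider the part of the above event on which $Y(u)>0$. Substitute $Y(u)=c-ta$, so that $Y=Y^+-ta\,r(\cdot,u)$. If $J_t(a)$ is the indicator of this part, its probability is

$$t\,E\int_0^{R_1}\phi\{c-\beta(u)-ta\}J_t(a)\,da .$$

Fix $a>0$ and let $t\downarrow0$. Then $\max_{[u,u+t]}Y=c+t(D_+-a)+o(t)$. Hence $J_t(a)\to0$ if $a>D$ or $\max_{[0,u]}|Y^+|>c$. On the other hand, $J_t(a)\to1$ if $a<D$ and $|Y^+|<c$ on $[0,u)$. Here we use $r(v,u)>0$ near $u$, and compactness away from $u$.

By Fatou's lemma and its reverse, all limit points of the probability divided by $t$ lie between $\phi\{c-\beta(u)\}e_1$ and $\phi\{c-\beta(u)\}e_2$, where

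$$e_1=E\big[D_+1\{|Y^+|<c\text{ on }[0,u)\}\big],\qquad e_2=E\big[D_+1\{|Y^+|\le c\text{ on }[0,u]\}\big].\tag{15}$$

The part on which $Y(u)<0$ is treated by changing the signs of $\zeta$ and $\beta$.

*Step 3: Evaluation of (15).* Use Step 1 with $\Pi$ the projection onto the span of $\gamma(u)$ and $\dot\gamma(u)$. Let $\mathcal E$ be the event that $\|\Pi\zeta\|>L$, or $|M_0-c|\le d$, or $|W|>c_1L/2$ somewhere on a near cell. The maximum of $|W|$ on one cell is dominated by a $\chi_m$ variable. The third event therefore has probability at most $Ck^{2\theta}k^{-c_1^2/16}$. Thus $P(\mathcal E)$ is small, and so is $E(|D|1_{\mathcal E})$.

Suppose that $\mathcal E$ does not occur. Then $|Y^+-Y_0|\le d$ on $\mathcal F$. If $M_0>c$, both indicators in (15) vanish. If $M_0\le c$, then $|Y^+|<c$ on $\mathcal F$. On the near cells, Lemma 6.3(ii) gives

$$Y^+(v)\ge-(c+1)(1-c_1)-c_1L/2-1>-c,$$

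and in the same way $Y^+(v)<c$ when $v\le u-1$. Only the upper bound for $u-1<v<u$ remains to be checked.

Let $\mu$ be the variation measure of $\dot\gamma$, and define

$$\mu^*(u)=\sup_{u-1<v<u}\frac{\mu([v,u])}{u-v}.$$

Then $\|\gamma(v)-\gamma(u)+(u-v)\dot\gamma(u)\|\le\mu^*(u)(u-v)^2/2$. Let $R$ be the norm of the projection of $\zeta$ onto the span of $\gamma([u-1,u]\cap[0,\ell])$. This span contains $\gamma(u)$ and $\dot\gamma(u)$, and by Lemma 6.3(i) its dimension is at most $C$. Using Lemma 6.3(ii) and $c-\beta(u)\ge L/2$, we obtain

$$Y^+(v)-c\le(2\eta-D)(u-v)+\tfrac12\{R\mu^*(u)-c_1L\}(u-v)^2 .$$

The right side is negative if $D\ge2\eta$ and $R\mu^*(u)<c_1L$.

Since $|D|\le R+1$, it follows that $e_1$ and $e_2$ differ from $E[D_+1\{M_0\le c\}]$ by at most $Ck^{-\delta}+2\eta+\Theta(u)$, where

$$\Theta(u)=E\big[(\bar R+1)1\{\bar R\mu^*(u)\ge c_1L\}\big]$$

and $\bar R$ is a chi variable with a fixed, sufficiently large number of degrees of freedom. The variables $D$ and $M_0$ are independent, and $ED_+=(2\pi)^{-1/2}+O(\eta)$. By (14),

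$$e_i=(2\pi)^{-1/2}F(u)+O\{k^{-\delta}+\eta+\Theta(u)\},\qquad i=1,2.$$

Put $\lambda(u)=\pi^{-1}e^{-c^2/2}\cosh\{c\beta(u)\}$, and note that $(2\pi)^{-1/2}\{\phi(c-\beta)+\phi(c+\beta)\}=\lambda e^{-\beta^2/2}$. Adding the contributions of the two signs gives, for almost every $u$,

$$|\dot F(u)+\lambda(u)F(u)|\le Ce^{-c^2/2}\{k^{-\delta}+\eta+\Theta(u)\}.\tag{16}$$

*Step 4: Integration.* Let $J\subset[0,\ell]$ be an interval of length at most one. By the Hardy–Littlewood weak type inequality and Lemma 6.3(i), the set $\{u\in J:\mu^*(u)\ge a\}$ has measure at most $C/a$. Fubini's theorem gives

$$\int_J\Theta(u)\,du\le CE\{(\bar R+1)\bar R\}/L\le C/L.$$

If the curve is graded and $m\ge3$, then $\mu^*\le C$ by Lemma 6.3(iv), and $\Theta$ is small. Finally,

$$F(\ell)-F(0)e^{-\Lambda(c)}=\int_0^\ell\{\dot F(u)+\lambda(u)F(u)\}\exp\Big(-\int_u^\ell\lambda\Big)du .$$

Divide $[0,\ell]$ into unit intervals, starting from the right, and apply (16). We have $\lambda\ge e^{-c^2/2}/\pi$ and

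$$e^{-c^2/2}\sum_{j\ge0}\exp(-je^{-c^2/2}/\pi)\le C .$$

The integral is therefore $O(1/L)$, and it is small under the additional assumptions. Since $1-F(0)$ is small, the lemma follows. □

PROOF OF THEOREM 3.1. Extend $\Gamma^{-1/2}\varepsilon$ to a standard normal vector $\zeta\in\mathbb R^{n+b}$. For $i\in\mathcal G$, let the $i$th column of $T$ be $\Gamma^{1/2}\psi_i$, and put $\omega_i=n_i^{-1/2}$. For the other indices, use the $b$ new coordinate vectors and $\omega_i=1$. By Lemma 6.1, this defines a spline curve $\tilde\gamma$ with $A$ depending only on $m$ and $K$. It agrees with the curve $\gamma$ of Section 3 outside at most $mb$ cells.

By Lemma 6.2, the two lengths differ by at most $Cb$, and the bounds on $|\gamma|$ follow. Also, the events $\{M_n\le c\}$ and $\{\max|\langle\tilde\gamma,\zeta\rangle|\le c\}$ differ with probability at most $Cbe^{-c^2/2}$. For a cell that meets $\mathcal X$ in fewer than $m$ points, we use a union bound in place of Lemma 6.2.

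Apply Lemma 6.4 to $\tilde\gamma$ with $\beta=0$ and $e=\gamma(x)$. The error at level $c$ is then at most $C/L+Cbe^{-c^2/2}$. This proves (6) for $b=0$.

Let $b\ge1$. We may assume that $b/k$ is small enough for $|\gamma|\ge k/C$, since otherwise (6) is trivial. The required bound holds for $c\ge c_b=\{\log(bk)\}^{1/2}$. It extends to $c<c_b$ by monotonicity, because

$$\Psi_n(c_b)\le\exp\{-(k/b)^{1/2}/C\}\le C(b/k)^{1/2}.$$

Under the additional assumptions, $\gamma=\tilde\gamma$ is graded, and the last part of Lemma 6.4 applies. □

For Theorem 3.2 we use Theorem 1.1 of Zaitsev (1987), in the coupling form supplied by the Strassen–Dudley theorem [Dudley (1968)]. Let $X_j$ be independent centered vectors in $\mathbb R^m$ such that, for all vectors $a,a'$ and all integers $r\ge3$,

$$\big|E\langle X_j,a\rangle^2\langle X_j,a'\rangle^{r-2}\big|\le\tfrac12r!\,\kappa^{r-2}\|a'\|^{r-2}E\langle X_j,a\rangle^2 .$$

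Then, for each $t>0$, their sum can be coupled with a centered normal vector of the same covariance so that the distance between them exceeds $t$ with probability at most $Ce^{-t/(C\kappa)}$. Here $C$ depends only on $m$.

**LEMMA 6.5.** *Let $b=0$, and let the $\varepsilon_j$ be independent and centered with*

$$H_j^{(r-2)/2}|E\varepsilon_j^r|\le\tfrac12r!\,\kappa^{r-2}E\varepsilon_j^2,\qquad r\ge3.$$

*On an enlarged probability space there are independent centered normal variables $\varepsilon_j^*$, with the same variances, such that $\max_i|\langle\xi_i,\varepsilon-\varepsilon^*\rangle|\le C\kappa L^2$ with probability at least $1-C/k$.*

PROOF. Since $\xi_i$ is a unit vector in $V$, its coordinates satisfy $|\xi_{ij}|\le\sqrt{H_j}$. Assign each observation to one cell containing its design point. For the observations assigned to $I_l$, apply the coupling to $X_j=\varepsilon_j(\xi_{lj},\dots,\xi_{l+m-1,j})$, with parameter $\sqrt m\,\kappa$. Take $t=C\kappa L^2$, so that the failure probability is at most $Ck^{-2}$.

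Draw the $\varepsilon_j^*$ of that cell from their conditional law given the coupled normal sum. Do this independently for the different cells. Each $\xi_i$ involves at most $m$ cells, so a union bound completes the proof. □

PROOF OF THEOREM 3.2. The bound $|\gamma|\le Ck$ implies

$$\sup_{c>0}\Psi_n'(c)\le CL,\tag{17}$$

as is seen by treating $c\le2L$ and $c>2L$ separately. We shall construct normal errors $\varepsilon^*$ with covariance $\Gamma$, with corresponding process $Z^*$ and maximum $M^*$. By Theorem 3.1 and (17), it suffices that $M_n-M^*=o_p(1/L)$ and that $Z_n-Z^*=o_p(1)$ along every nonrandom sequence of points.

Under (a), Lemma 6.5 applies with $\kappa=C\sqrt H$. By (10), $\sup|Z_n-Z^*|=O_p(\sqrt HL^2)=o_p(1/L)$.

Under (b), constants may also depend on the bounds in that condition. Put $B_j=L^{-4}H_j^{-1/2}$, and call $j$ an *outlier* if $|\varepsilon_j|>B_j$. The leverages in one cell sum to at most $m$, because the corresponding block of the projection matrix has rank at most $m$ and norm at most one. The expected number of outliers in a cell is therefore at most

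$$CL^{4p}H^{p/2-1}\le CL^{5p}/k .$$

With probability tending to one, no cell contains two outliers. For each $a>0$, uniform integrability gives

$$\sum_jP(\sqrt{H_j}|\varepsilon_j|>aL)\le\frac{kH^{p/2-1}}{(aL)^p}\max_jE\big(|\varepsilon_j|^p1\{|\varepsilon_j|>aL\}\big)\to0 .\tag{18}$$

Form $\tilde\varepsilon$ by replacing each outlier with an independent draw from the law of $\varepsilon_j$ given $|\varepsilon_j|\le B_j$. Then $\tilde\varepsilon$ has independent coordinates and is independent of the set of outliers. Moreover,

$$|E\tilde\varepsilon_j|\le CB_j^{1-p},\qquad|\operatorname{Var}\tilde\varepsilon_j-\operatorname{Var}\varepsilon_j|\le CB_j^{2-p}\le CL^{5p}/k .$$

The first bound and $|\xi_{ij}|\le\sqrt{H_j}$ give $|\langle\xi_i,E\tilde\varepsilon\rangle|\le CL^{5p}/k$.

Apply Lemma 6.5 to $\tilde\varepsilon-E\tilde\varepsilon$ with $\kappa=2L^{-4}$, using independent auxiliary randomness. Rescale the normal variables to have the variances of the $\varepsilon_j$. This changes each inner product with $\xi_i$ by a centered normal variable with standard deviation $O(L^{5p}/k)$. We obtain $\varepsilon^*$, independent of the set of outliers, with

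$$\max_i|\langle\xi_i,\tilde\varepsilon-\varepsilon^*\rangle|=O_p(L^{-2}).$$

By (18) and the bound on the number of outliers per cell, $\max_i|\langle\xi_i,\varepsilon-\tilde\varepsilon\rangle|=o_p(L)$. These inner products vanish unless $S_i$ contains an outlier. Mark every cell within $L$ places of a cell containing an outlier. By (10), $\sup|Z_n-Z^*|$ is $o_p(L)$ on the marked cells and $O_p(L^{-2}+L\vartheta^L)=o_p(1/L)$ on the others.

There are $O_p(L^{5p+1})$ marked cells, and they are independent of $Z^*$. Lemma 6.2 shows that $\sup|Z^*|=o_p(L)$ on them. Theorem 3.1 gives $M^*/L\to\sqrt2$ in probability. Hence, with probability tending to one, both maxima are attained on unmarked cells, and $M_n-M^*=o_p(1/L)$. A given cell is marked with probability $O(L^{5p+1}/k)$, which gives the pointwise statement. □

PROOF OF THEOREM 4.1. The coverage at level $c$ lies between $P(M_n\le c-\sup|\beta_n|)$ and $P(M_n\le c+\sup|\beta_n|)$. By (17), it equals $\Psi_n(c)+O(\Delta_n+L\sup|\beta_n|)$ for either critical value. By definition, $\Psi_n(c_\alpha)=1-\alpha$. Since $|\gamma|\to\infty$, we have $c(\alpha)\to\infty$, and so $\Psi_n\{c(\alpha)\}\to e^{-\alpha}$. □

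PROOF OF THEOREM 4.2. Constants may now depend on $f$, $\sigma$ and the mesh ratio. By passing to subsequences, we may treat the cases $k\ge n^{2/3}$ and $k<n^{2/3}$ separately.

In the first case $\rho_n\to0$. Theorems 2.1 and 2.2 give $b=o_p(k)$ and $\sup|\beta_n|=O(n^{-5/6})$. All the assertions then follow from Theorem 4.1.

In the second case, $b=0$ and (5) hold with probability tending to one, and we work on that event. Then $\gamma$ is a graded spline curve, $\sigma_n^2\asymp k/n$ by (5) and (11), and $\|\gamma'\|\ge k/C$ by Lemma 6.3(iv).

Let $g=E\hat f-f$. Theorem 2.2 gives $|g|\le Ck^{-m}$. On each cell $g^{(m)}=-f^{(m)}$, so Taylor's formula and Markov's inequality give $|g'|\le Ck^{1-m}$. Markov's inequality also gives $|(\sigma_n^2)'|\le Ck^2/n$. Thus the supremum norm of $\beta_n$, and its Lipschitz constant with respect to arc length, are at most $C\sqrt{\rho_n}/L$. For bounded $\rho_n$, Lemma 6.4 now yields (8).

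There is an $a>0$ such that $|f^{(m)}|\ge a$ on at least $k/C$ cells. On such a cell, every $m$th difference of $g$ with step $|I_l|/(m+1)$ has absolute value at least $k^{-m}/C$. Squaring and integrating over the starting point gives $\int_{I_l}g^2\ge k^{-2m-1}/C$. Since $c(\alpha)\asymp L$ and $|\gamma|\asymp k$,

$$\frac1{|\gamma|}\int\{c(\alpha)\beta_n(x)\}^2\|\gamma'(x)\|\,dx\ge\rho_n/C.\tag{19}$$

Use $\cosh u\ge1+u^2/2$ in (8). For bounded $\rho_n$ we obtain

$$\exp\{-\alpha\cosh(C\sqrt{\rho_n})\}-o(1)\le p_n\le\exp\{-\alpha(1+\rho_n/C)\}+o(1),\tag{20}$$

where $C$ does not depend on the bound for $\rho_n$.

Finally, suppose that $\rho_n\to\infty$, and fix $\rho>0$. By the inequality of Anderson (1955), $P(\sup|Z_n+t\beta_n|\le c)$ is nonincreasing in $t\ge0$. For large $n$, replacing $\beta_n$ by $(\rho/\rho_n)^{1/2}\beta_n$ therefore cannot decrease the coverage. Lemma 6.4 and (19), applied to this smaller function, give

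$$\limsup p_n\le\exp\{-\alpha(1+\rho/C)\}.$$

As $\rho$ is arbitrary, $p_n\to0$. Together with (20), applied along subsequences, this proves both equivalences. □
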